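# Solving Undiscounted Markov Renewal Programs in Polynomially Many Sweeps with Linear Storage

Claude

*Autonomous unpublished manuscript*

The functional equations

\[ v_i^*=\max_k\Big[q_i^k-g^*T_i^k+\sum_{j=1}^N P_{ij}^k v_j^*\Big],\qquad 1\le i\le N, \]

are solved to any accuracy by a deterministic iteration which stores \(O(N)\) numbers and sees the data only through the maximizations of ordinary successive approximations. The sets of alternatives may be infinite. It is assumed that a solution exists, that the maxima are attained, and that a bound \(1/\tau\) on the transition rates is known. The bounds on \(g^*\) then come within \(\varepsilon\) of each other after a number of iterations polynomial in \(N\) and \(\log(N+H/(\tau\varepsilon))\), where \(H\) is the span of \(v^*\). Schweitzer's single step size is replaced by \(N-1\) step sizes on the edges of a changing spanning tree. No sequence of scalar step sizes in his scheme achieves such a bound.

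## 1. Introduction

This paper concerns the work and storage needed to solve

\[ v_i^*=\max_{k\in\alpha_i}\Big[q_i^k-g^*T_i^k+\sum_{j=1}^N P_{ij}^k v_j^*\Big],\qquad 1\le i\le N. \tag{1} \]

An equivalent system is \(R_i(v^*)=g^*\), \(1\le i\le N\), where

\[ R_i(v)=\max_{k\in\alpha_i}\Big[q_i^k+\sum_{j=1}^N P_{ij}^k(v_j-v_i)\Big]\Big/T_i^k . \tag{2} \]

The notation is that of Schweitzer [1]. Alternative \(k\) in state \(i\) has mean reward \(q_i^k\), mean holding time \(T_i^k>0\), and transition probabilities \(P_{ij}^k\). We take \(N\ge2\) and assume the following.

**(A)** The maxima in (2) are attained for every \(v\). The sets \(\alpha_i\) are otherwise arbitrary.

**(B)** A number \(\tau>0\) is known with \(\tau(1-P_{ii}^k)\le T_i^k\) for all \(i,k\).

**(C)** Equation (1) has a solution \((g^*,v^*)\).

These cover the setting of [1, 2], in which the \(\alpha_i\) are finite and each policy has one subchain. Write \(\operatorname{sp}(v)=\max_i v_i-\min_i v_i\). Call \(v\) an *\(\varepsilon\)-solution* if \(\operatorname{sp}(R(v))\le\varepsilon\). Such a vector determines \(g^*\) to within \(\varepsilon\) and yields an \(\varepsilon\)-optimal policy (Section 7). Put

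\[ H=\operatorname{sp}(v^*),\qquad L=\log_2\Big(N+\frac{H}{\tau\varepsilon}\Big). \]

The unit of work is a *sweep*. It evaluates \(R(v)\) at one vector \(v\) and then supplies, for one requested state \(i\), the rates \(P_{ij}^k/T_i^k\) of a maximizing alternative. Ties are broken by a fixed rule. A *plain sweep* returns \(R(v)\) only.

Earlier methods based on sweeps economize either on storage or on iterations. Successive approximations [1, 3] keep only a few vectors, but their iteration bounds grow like a power of \(H/(\tau\varepsilon)\), hence exponentially in \(L\). Ellipsoid and cutting-plane methods [4, 5] need only polynomially many sweeps, but they keep \(N\times N\) arrays. Linear programming methods [6, 7] work from an explicit list of alternatives. Their matrices can be traded for repeated passes through that list, but this does not help when the alternatives are known only through (2).

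Woodworth and Srebro [8] asked whether this conflict is unavoidable in convex minimization. The recursive cutting-plane method of [9] reaches linear storage at the price of exponentially many oracle calls in the dimension. For convex feasibility problems given by a separation oracle, Blanchard [10] showed that nearly linear storage forces a number of calls that is a power of \(1/\varepsilon\), over a wide range of \(\varepsilon\). (His oracle, unlike a sweep, supplies no function values.)

It is shown here that for Eq. (1) both economies are available together. Under (A)–(C), an \(\varepsilon\)-solution is found in \(O(N^7L)\) sweeps, keeping \(O(N)\) numbers of \(O(L)\) binary digits and solving no simultaneous equations (Theorem 1). The number of alternatives does not enter, and mixing rates and holding times enter only through the logarithm \(L\). The same storage suffices with \(O(N^{15}L^2)\) plain sweeps (Theorem 2). We know of no earlier method, based on sweeps of either kind, with linear storage and a bound polynomial in \(N\) and \(L\). The exponents are large, and no claim of practical superiority is made.

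## 2. Schweitzer's Iterative Scheme

The scheme of [1], which extends White's [3], can be written

\[ v(t+1)_i=v(t)_i+\tau\,\big[R_i(v(t))-R_N(v(t))\big]. \tag{3} \]

It converges in the finite unichain case when the inequality in (B) is strict. Convergence is ultimately geometric [11], with a ratio which depends on the data and can be arbitrarily close to 1.

Since (3) is relative value iteration for a transformed Markov decision process, the results of Lee and Ryu [12] apply to it. With step \(\tau/2\) and \(v(0)=0\), it reaches an \(\varepsilon\)-solution in \(O(1+(H/(\tau\varepsilon))^2)\) sweeps. An anchored version needs \(O(1+H/(\tau\varepsilon))\). The latter order is optimal among methods that move in the span of past residuals, as long as the number of sweeps is at most \(N-2\). Other recent bounds involve a sharpness constant of the residual [13], which again depends on the data.

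## 3. Variable Step Sizes

Schweitzer closes with the problem of choosing the step size. One might hope for a polynomial bound from steps \(\tau_t\) that vary with \(t\), with occasional long steps for the slow parts of the process. This fails even with full knowledge of the data.

**Proposition 1.** *For each \(s\ge1\) there is a unichain program with \(N=3s+4\) states, one alternative per state, \(\tau=1\) and \(H\le2\cdot1000^s\), having the following property. From \(v(0)=0\), iteration (3) with arbitrary real steps \(\tau_0,\tau_1,\dots\) needs at least \(2^s\) steps to reach a \(\tfrac12\)-solution.*

*Proof.* State \(N\) is absorbing, with no reward. The other states are pairs \((l,a)\) with \(0\le l\le s\) and \(a\) an integer mod 3. From \((l,a)\) the process moves to \((l,a+1)\) or to \(N\), each with probability \(\frac12\). The holding time is \(1000^l\), and reward is earned at rate \(\operatorname{Re}\omega^a\), where \(\omega\) is a primitive cube root of unity.

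Put \(\zeta=1-\omega/2\). Then \(g^*=0\), \(v_N^*=0\) and \(v^*_{(l,a)}=1000^l\operatorname{Re}(\omega^a/\zeta)\). After \(M\) steps,

\[ R_{(l,a)}=\operatorname{Re}(\Pi_l\,\omega^a),\qquad \Pi_l=\prod_{t<M}\big(1-1000^{-l}\tau_t\zeta\big). \]

The three values at level \(l\) have span at least \(\frac32|\Pi_l|\). A \(\frac12\)-solution therefore has \(\ln|\Pi_l|\le-1\) for every \(l\).

Let \(\varphi(x)=\ln|1-x\zeta|=\frac12\ln(1-\frac52x+\frac74x^2)\). Then \(\varphi\ge-1.2\) everywhere, \(\varphi(x)\ge4\) for \(|x|\ge50\), and \(\varphi(x)\ge-2|x|\) for \(|x|\le\frac1{20}\). We claim that

\[ \sum_{l=0}^s2^l\varphi(1000^{-l}x)\ge-\tfrac32\qquad\text{for all real }x. \]

Let \(l\) be the first index with \(1000^{-l}|x|<50\). If there is none, all terms are positive. The terms from \(l\) onward total at least

\[ -2^l\Big(1.2+100\sum_{r\ge1}500^{-r}\Big)\ge-\tfrac32\,2^l . \]

If \(l\ge1\), the earlier terms total at least \(4\cdot2^{l-1}\). This proves the claim. Summing it over \(x=\tau_0,\dots,\tau_{M-1}\) gives \(\frac32M\ge2^{s+1}-1\), so \(M\ge2^s\). ∎

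Here \(L=O(N)\), so the number of steps is not polynomial in \(N\) and \(L\). The remedy will be to give different groups of states different step sizes, and to let the iteration discover the groups.

## 4. Proposed Iterative Scheme

Choose the units of time and reward so that \(\tau=\varepsilon=1\). Put \(n=N-1\). Let \(\eta\) be the largest power of two not exceeding \(1/(200N^3)\), and let \(m=\eta^{-2}\). Write \([x]_\eta\) for a multiple of \(\eta\) nearest to \(x\). All ties below are broken by fixed rules.

The scheme consists of *runs*, which are divided into *stages*, which are divided into *steps*. A run has three parameters: a number \(\lambda\in(0,1]\) and two powers of two \(\delta\le d_0\). It seeks the minimum of \(f=\max_i f_i\), where

\[ f_i(v)=R_i(v)+\frac\lambda N\sum_j(v_j-v_i)=\max_{k\in\alpha_i}\Big[\frac{q_i^k}{T_i^k}+\sum_{j\ne i}\rho_{ij}^k(v_j-v_i)\Big], \tag{4} \]

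and \(\rho_{ij}^k=P_{ij}^k/T_i^k+\lambda/N\). By (B),

\[ \rho_{ij}^k\ge\frac\lambda N,\qquad \sum_{j\ne i}\rho_{ij}^k\le2,\qquad |f_i(v)-f_i(v')|\le2\operatorname{sp}(v-v'). \tag{5} \]

**Reports.** A *report* at \(z\) consists of a number \(\hat f\), a state \(i\), and positive numbers \(\hat\rho_j\) \((j\ne i)\) such that, for some \(k\in\alpha_i\),

\[ |\hat f-f(z)|\le\eta\delta, \tag{6a} \]

\[ q_i^k/T_i^k+\sum_{j\ne i}\rho_{ij}^k(z_j-z_i)\ge f(z)-\eta\delta, \tag{6b} \]

\[ |\ln(\hat\rho_j/\rho_{ij}^k)|\le\eta/8,\qquad j\ne i. \tag{6c} \]

Within a run, the same \(z\) must always produce the same report. One sweep provides a report: take a maximizing state and alternative, and round \(f(z)\) to a multiple of \(\eta\delta\). The tolerances in (6b) and (6c) will be used in Section 8.

**The tree.** The run maintains a spanning tree on the states, which need not follow the transitions of the process. Each edge \(e\) has ends \(e^+,e^-\), a center \(c_e\), and a half-width \(d_e\). With \(\Delta_ev=v_{e^+}-v_{e^-}\), the tree describes the box

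\[ B=\{v:\ |\Delta_ev-c_e|\le d_e\ \text{for all }e\}. \]

For \(\xi\in\mathbb R^n\), let \(z(\xi)\) be the vector with \(z_N=0\) and \(\Delta_ez=c_e+d_e\xi_e\). Let \(D_{ij}\) be the largest half-width on the tree path from \(i\) to \(j\). Initially every other state is joined to \(N\), with \(c_e=0\) and \(d_e=d_0\).

**A step.** Obtain a report \((\hat f,i,\hat\rho)\) at \(z(\xi)\). Let \(S_e\) be the set of states which \(e\) separates from \(i\). Put \(s_e=1\) if \(e^+\in S_e\), and \(s_e=-1\) otherwise. Set

\[ \hat p_j=\hat\rho_j\Big/\sum_{l\ne i}\hat\rho_lD_{il},\qquad j\ne i, \tag{7a} \]

\[ \xi_e\leftarrow\xi_e-\eta\Big[s_ed_e\sum_{j\in S_e}\hat p_j\Big]_\eta\qquad\text{for all }e. \tag{7b} \]

Thus the side of each edge containing \(i\) is raised relative to the other side, with step size proportional to \(d_e^2\).

**A stage.**

1. Starting from \(\xi=0\), make \(m\) steps. Record the point \(z\) with the least \(\hat f\), and the state \(i\) reported most often.
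2. Repeat the same \(m\) steps. Whenever \(i\) is reported, add \([\hat p_jD_{ij}]_\eta\) to a counter for each \(j\ne i\). The counters start at zero. Let \(j\) have the largest final count.
3. Delete an edge of half-width \(D_{ij}\) from the path between \(i\) and \(j\). Insert the edge with \(e^+=j\), \(e^-=i\) and half-width \(D_{ij}/2\). Its center is a multiple of \(D_{ij}/2\) nearest to \(z_j-z_i\).

The repetition in part 2 avoids keeping a counter for every pair of states.

A run ends when it creates a half-width less than \(\delta\). Its output is the point with the least \(\hat f\) in the whole run. The complete scheme makes runs with

\[ \lambda=\frac1{4U},\qquad\delta=\frac1{128U^2},\qquad d_0=4U, \tag{8} \]

for \(U=U_0,U_0^2,U_0^4,\dots\), where \(U_0\) is the least power of two with \(U_0\ge N\). One further sweep tests each output, and the scheme stops at the first \(\varepsilon\)-solution.

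**Theorem 1.** *Under (A)–(C), the scheme stops with an \(\varepsilon\)-solution after \(O(N^7L)\) sweeps. It performs \(O(N)\) additional arithmetic operations per sweep. Between sweeps it keeps \(O(N)\) numbers of \(O(L)\) binary digits. The constants are absolute, and \(H\) need not be known.*

## 5. Proof of Convergence

The three lemmas use only (A) and (B). The first shows that it is enough to minimize \(f\).

**Lemma 1.** *Put \(E(v)=R(v)-\lambda v\). There is a vector \(w\) with \(E(w)=0\), and \(f^*=f(w)\) is the minimum of \(f\). Every \(v\), after a suitable constant is added to all its components, satisfies*

\[ \|E(v)\|_\infty\le N(f(v)-f^*)/\lambda. \tag{9} \]

*Suppose also that vectors \(v^*,\mathbf g\) satisfy \(R(v^*+t\mathbf g)=\mathbf g\) for all \(t\ge0\), and let \(H=\operatorname{sp}(v^*)\). Then, for every \(v\),*

\[ \operatorname{sp}(w)\le2H+\frac{\operatorname{sp}(\mathbf g)}\lambda,\qquad\|R(v)-\mathbf g\|_\infty\le\lambda H+\frac{2N}\lambda\big(f(v)-f^*\big). \tag{10} \]

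*Proof.* By (B), each component of \(v+R(v)\) is a maximum of affine functions whose coefficients form probability vectors. Hence \(v\mapsto(v+R(v))/(1+\lambda)\) is a contraction. Its fixed point \(w\) has \(E(w)=0\), and all the \(f_i(w)\) have a common value \(f^*\).

Let \(\rho_{ij}\) be the rates of a policy attaining the maxima in (4) at \(w\). Let \(\pi\) be the stationary distribution of the continuous-time chain with these rates. The balance equation at \(j\) gives

\[ \pi_j(1+\lambda n/N)\ge(1-\pi_j)\lambda/N, \]

so \(\pi_j\ge\lambda/(2N)\). With \(u=v-w\) we have \(f_i(v)\ge f^*+\sum_{j\ne i}\rho_{ij}(u_j-u_i)\), and therefore \(\sum_i\pi_if_i(v)\ge f^*\). It follows that \(f(v)\ge f^*\), and that

\[ 0\le f(v)-f_i(v)\le2N(f(v)-f^*)/\lambda . \]

Since \(f_i(v)-E_i(v)\) does not depend on \(i\), this bounds \(\operatorname{sp}(E(v))\). Adding a constant to \(v\) centers \(E(v)\) without changing \(R(v)\) or \(f(v)\), which gives (9).

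At a state where \(v-y\) is largest, \(R_i(v)\le R_i(y)\). Applying this also with \(v\) and \(y\) interchanged, we obtain

\[ \lambda\|v-y\|_\infty\le\|E(v)-E(y)\|_\infty\qquad\text{for all }v,y. \tag{11} \]

Normalize \(v^*\) so that \(\|v^*\|_\infty=H/2\), and take \(y=v^*+\mathbf g/\lambda\). Then \(E(y)=-\lambda v^*\). With \(v=w\), Eq. (11) gives \(\|w-y\|_\infty\le H/2\), and the first part of (10) follows. The second follows from (9), (11), and the identity

\[ R(v)-\mathbf g=E(v)+\lambda(v-y)+\lambda v^*. \qquad∎ \]

Let \(C=\{x:\operatorname{sp}(x-w)\le\delta\}\). By (5), \(f\le f^*+2\delta\) on \(C\). The next lemma is the main point: a stage halves one dimension of the box without losing \(C\).

**Lemma 2.** *Suppose that \(C\subset B\) at the start of a stage, and that \(f>f^*+3\delta\) at every point where the stage obtains a report. Then \(C\) lies in the new box.*

*Proof.* For the tree at the start of the stage, put

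\[ \|u\|^2=\sum_e(\Delta_eu/d_e)^2 . \]

This seminorm is Euclidean distance in the coordinates \(\xi\). Let \(z^0,\dots,z^m\) be the successive points, and \(i_t\) the state reported at \(z^t\). Let \(\rho^t_l\) be the true rates of the alternative in (6) at step \(t\). Define

\[ \nu_t=\sum_{l\ne i_t}\rho^t_lD_{i_tl},\qquad p^t_l=\rho^t_l/\nu_t,\qquad\ell_t(u)=\sum_{l\ne i_t}p^t_l(u_l-u_{i_t}). \]

Expanding each difference along its tree path gives

\[ \ell_t(u)=\sum_e\gamma^t_e\,\Delta_eu/d_e,\qquad\gamma^t_e=s_ed_e\sum_{l\in S_e}p^t_l . \]

We have \(D_{i_tl}\ge d_e\) for \(l\in S_e\), and \(\sum_lp^t_lD_{i_tl}=1\). Hence \(|\gamma^t_e|\le1\). For the same reason the rounded bracket in (7b) has modulus at most 1. By (6c), \(|\hat p_l-p^t_l|\le\eta p^t_l/2\), so that bracket is within \(\eta\) of \(\gamma^t_e\). Finally, (4) and (6b) give

\[ \nu_t\,\ell_t(z^t-x)\ge f(z^t)-f(x)-\eta\delta\qquad\text{for all }x. \tag{12} \]

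*(i) The forms \(\ell_t\) nearly cancel.* Fix \(x\in C\). Put \(\sigma_t=\ell_t(z^t-x)\) and \(a_t=\|z^t-x\|\). Then \(\sigma_t\ge0\) by (12), and \(a_0^2\le n\) because \(x\in B\). Expanding the square in (7b),

\[ a_{t+1}^2\le a_t^2-2\eta\sigma_t+2\eta^2\sqrt n\,a_t+\eta^2n . \]

As long as \(a_t\le3\sqrt n\), the last two terms total at most \(7n\eta^2\). Since \(m\eta^2=1\), induction gives \(a_t^2+2\eta\sum_{r<t}\sigma_r\le8n\) for all \(t\le m\). Thus

\[ a_t\le3\sqrt n,\qquad\eta\sum_{t<m}\sigma_t\le4n. \tag{13} \]

The total displacement \(\|z^m-z^0\|\) is at most \(a_0+a_m\le4\sqrt n\). The errors in the brackets contribute at most \(m\eta^2\sqrt n=\sqrt n\) to it. So \(\eta\sum_t\gamma^t\) has Euclidean length at most \(5\sqrt n\), and

\[ \eta\Big|\sum_{t<m}\ell_t(u)\Big|\le5\sqrt n\,\|u\|\qquad\text{for all }u. \tag{14} \]

*(ii) The values \(|\ell_t(z-x)|\) are small on average.* Here \(z\) is the point recorded in part 1 of the stage. Applied to \(w\in C\), Eq. (13) gives \(\ell_t(z^t-w)\le3n\). Equation (12) gives \(\nu_t\ell_t(z^t-w)\ge2\delta\). Hence \(\nu_t\ge2\delta/(3n)\).

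By (6a), \(f(z)\le f(z^t)+2\eta\delta\) for all \(t<m\). So (12) yields

\[ \ell_t(z^t-z)\ge-3\eta\delta/\nu_t\ge-5n\eta . \]

Put \(u=z-x\). Then \(\|u\|\le3\sqrt n\) and \(\ell_t(u)\le\sigma_t+5n\eta\). Using \(|r|=2\max(r,0)-r\) with (13) and (14), we find

\[ \eta\sum_{t<m}|\ell_t(u)|\le2(4n+5n)+15n=33n. \tag{15} \]

*(iii) Folding at one state.* Let \(i\) be the state recorded in part 1, and put \(b_l=|u_l-u_i|\). Then \(|\Delta_eb|\le|\Delta_eu|\) for every edge. By (14), \(\eta\sum_t\ell_t(b)\le15n\).

For any two states \(a,l\),

\[ b_l-b_a\ge\operatorname{sgn}(u_a-u_i)\,(u_l-u_a). \]

Take \(a=i_t\). Since the \(p^t_l\) are nonnegative, \(\ell_t(b)\ge-|\ell_t(u)|\) for every \(t\). When \(i_t=i\), we have exactly \(\ell_t(b)=\sum_lp^t_l|u_l-u_i|\). Together with (15), these facts give

\[ \eta\sum_{t:\,i_t=i}\ \sum_{l\ne i}p^t_l\,|u_l-u_i|\le48n. \tag{16} \]

*(iv) The new edge.* State \(i\) is reported \(m_i\ge m/N\) times. The \(n\) totals

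\[ W_l=\sum_{t:\,i_t=i}p^t_lD_{il},\qquad l\ne i, \]

add up to \(m_i\), and each counter is within \(\eta m_i\) of its total. The selected state \(j\) therefore satisfies

\[ W_j\ge m_i(1/n-2\eta)\ge m_i/N\ge m/N^2 . \]

Keeping only the terms \(l=j\) in (16), we conclude that

\[ |u_j-u_i|\le48nN^2\eta\,D_{ij}\le D_{ij}/4 . \]

The new center is within \(D_{ij}/4\) of \(z_j-z_i\), hence within \(D_{ij}/2\) of \(x_j-x_i\). The constraints on the retained edges are unchanged. So \(x\) lies in the new box. ∎

**Lemma 3.** *A run has at most \(n\log_2(d_0/\delta)+1\) stages. If \(d_0\ge\operatorname{sp}(w)+\delta\), its output \(v\) satisfies \(f(v)\le f^*+4\delta\).*

*Proof.* Each stage replaces one of the \(n\) half-widths by half of it, which gives the first assertion.

The condition on \(d_0\) puts \(C\) in the initial box. Suppose that \(f>f^*+3\delta\) at every reported point. By Lemma 2, \(C\) lies in the final box. But \(\Delta_ex\) ranges over an interval of length \(2\delta\) as \(x\) ranges over \(C\), while the last edge created has \(d_e<\delta\). This is a contradiction. So some reported point has \(f\le f^*+3\delta\), and (6a) gives \(f(v)\le f^*+3\delta+2\eta\delta\). ∎

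*Proof of Theorem 1.* By (C), Lemma 1 applies with every component of \(\mathbf g\) equal to \(g^*\). Suppose \(U\ge H\). Then \(\operatorname{sp}(w)+\delta\le d_0\). By Lemma 3, (8) and (10), the output satisfies

\[ \|R(v)-\mathbf g\|_\infty\le\lambda H+8N\delta/\lambda\le\tfrac12 . \tag{17} \]

Hence \(\operatorname{sp}(R(v))\le1=\varepsilon\), and the scheme stops. The last value of \(U\) is therefore at most \(\max(2N,H^2)\). A run has \(O(N\log U)\) stages of \(2m=O(N^6)\) sweeps. Since \(\log U\) doubles from run to run, the total is \(O(N^7L)\).

A step needs \(z(\xi)\), the numbers \(D_{il}\) for a single \(i\), and the sums over the sets \(S_e\). Each is found by one traversal of the tree, in \(O(N)\) operations.

The stored items are the tree with its centers and half-widths, the vector \(\xi\), two record points with their values \(\hat f\), and \(O(N)\) counters. Each \(\xi_e\) is a multiple of \(\eta^2\) of modulus at most \(1/\eta\). Each \(c_e\) is a multiple of \(d_e\). Thus the components of every point swept are multiples of \(\eta^2\delta\).

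An exchange of edges shifts one part of \(z(0)\) relative to the rest by at most \(Nd_0/\eta\). So all these components are bounded by a fixed power of \(U\), and they have \(O(L)\) digits. By (5), differences between values of \(\hat f\) are bounded in the same way. Only the last \(O(L)\) digits of a record value are therefore needed for comparisons. ∎

## 6. Motivating the Iterative Scheme

Equation (7b) is a subgradient step for \(f\) in the coordinates of the box. Equation (7a) is a data transformation in the spirit of [1]. It rescales the rates of an alternative as though its holding time were the expected value of \(D_{ij}\) over its next transition. Fast and slow alternatives then have equal influence.

When a subgradient method stalls, its subgradients nearly cancel, and the set of good points is thin in some direction. For a general convex function that direction is arbitrary, and recording \(N\) such directions takes \(N^2\) numbers.

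Here cancellation means that the transitions used form a nearly stationary flow, and (15) says that the error \(u\) is nearly harmonic for that flow. A harmonic function is constant on each subchain, and (16) is a quantitative form of this fact. The thin direction can therefore always be taken to be a difference \(v_j-v_i\), which is recorded by two indices. Any \(N-1\) independent differences form a spanning tree.

Several ingredients have precedents. Alternating a simple iteration with a change of scale is the plan of Shor's space dilation [14] and of the rescaling methods of Dunagan and Vempala [15] and Chubanov [16]. In minimum-cost flow algorithms, an arc with large flow fixes a difference of potentials [17]. Spanning trees serve as coordinate systems in solvers for Laplacian equations [18]. The folding in part (iii) reflects the closure of the sets \(\{f\le g\}\) under componentwise minima, a property studied by Cottle and Veinott [19]. The new step is Lemma 2, which shows that for arbitrary controlled transitions the rescaling never has to leave the family of trees.

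## 7. Bounds on \(g^*\) and Optimal Policies

Comparing \(R(v)\) with \(R(v^*)\) at the states where \(v-v^*\) is largest and smallest gives the bounds of Odoni [20] and Schweitzer [1],

\[ \min_iR_i(v)\le g^*\le\max_iR_i(v). \]

If a policy attains the maxima in (2), its gain on each subchain is an average of the numbers \(R_i(v)\). At an \(\varepsilon\)-solution such a policy is consequently \(\varepsilon\)-optimal from every state.

Suppose that the \(\alpha_i\) are finite, every policy has one subchain, and the data are rational. Take \(\tau=\min T_i^k\). By Cramer's rule, both \(H\) and the reciprocal of the least positive difference between the gains of two policies are at most exponential in a polynomial of the input length. Taking \(\varepsilon\) below the resulting bound on that difference, the scheme finds an exactly optimal policy in polynomial time, without evaluating any policy.

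Two further cases follow from the same lemmas.

*Several subchains.* Let the \(\alpha_i\) be finite, drop (C), and keep the units \(\tau=\varepsilon=1\). Kohlberg [21] proved that every piecewise affine nonexpansive map \(F\) of \(\mathbb R^N\) has vectors \(v^*,\mathbf g\) with \(F(v^*+t\mathbf g)=v^*+(t+1)\mathbf g\) for all \(t\ge0\). For \(F(v)=v+R(v)\) this is the hypothesis of Lemma 1, and \(\mathbf g\) is the vector of maximal gain rates.

Suppose that a power of two \(U\ge\max(N,\operatorname{sp}(v^*),\operatorname{sp}(\mathbf g))\) is known. Make one run with \(\lambda,\delta\) as in (8) and \(d_0=8U^2\). Then (17) holds, so \(O(N^7\log U)\) sweeps give every state's maximal gain to within \(\varepsilon/2\). In this case \(U\) must be supplied, since the stopping test no longer applies.

*Discounting.* Consider a Markov decision process with attained maxima, \(|q_i^k|\le1\), and discount factor \(\beta\in(0,1)\). Put \(\lambda=1-\beta\) and

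\[ R_i(v)=\max_k\Big[q_i^k+\beta\sum_jP_{ij}^k(v_j-v_i)\Big]. \]

Its value vector is the \(w\) of Lemma 1, and \(\|w\|_\infty\le1/\lambda\). Take \(\delta\le1\) and \(3/\lambda\le d_0<6/\lambda\). By Lemma 3, (9) and (11), the centered output is within \(4N\delta/\lambda^2\) of \(w\). Any accuracy \(\varepsilon'\le1\) is thus reached in \(O\big(N^7\log[N/((1-\beta)\varepsilon')]\big)\) sweeps.

## 8. Use of Plain Sweeps

Iteration (3) uses only the values \(R_i(v)\), whereas a report also contains rates. The rates can be recovered from the values, because (6c) asks only for a modest relative accuracy.

**Theorem 2.** *Under (A)–(C), an \(\varepsilon\)-solution can be found deterministically with \(O(N^{15}L^2)\) plain sweeps, keeping \(O(N)\) numbers of \(O(L)\) binary digits between sweeps.*

*Proof.* By the proof of Theorem 1, it suffices to produce a report at \(z\) with \(O(N^8\log U)\) plain sweeps and the stated storage. One plain sweep gives \(\hat f\) and a state \(i\) with \(f_i(z)=f(z)\).

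Put \(\mu=\lambda/N\) and \(\theta=\eta/128\). Let \(h\) be the largest power of two not exceeding \(\mu\eta\delta/4\). We search among vectors \(y\) with \(y_i=0\) whose other components lie in the grid

\[ \{2^a(1+l\theta):\ a,l\text{ integers},\ 0\le l<1/\theta\}. \]

Start with \(y_j=h\) for all \(j\ne i\). A trial move produces \(y'\) by changing one component \(y_j\) to an adjacent grid point \((1+s)y_j\). In either direction, \(\theta/2\le|s|\le\theta\). Compute

\[ G=f_i(z-y')-f_i(z-y)+hs \]

with error at most \(h\theta^2\), so that the current value of \(f_i\) may be stored rounded. Accept the move if the computed value is at least \(3h\theta^2\). Try the \(2n\) moves in a fixed order, begin again after each acceptance, and stop when all are rejected.

An accepted move has \(G\ge2h\theta^2>0\). By (5), \(G\le s(h-\mu y_j)\) if \(s>0\), and \(G\le|s|(2y_j-h)\) if \(s<0\). Hence, throughout the search,

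\[ h/4\le y_j\le2h/\mu,\qquad j\ne i. \tag{18} \]

In particular each \(y_j\) has \(O(\log U)\) digits.

Since \(\ln(1+s)\ge s-s^2\), every accepted move increases

\[ \Phi(y)=\frac{f_i(z-y)-f_i(z)}h+\sum_{j\ne i}\ln\frac{y_j}h \]

by at least \(\theta^2\). Initially \(\Phi\ge-2\). The first term of \(\Phi\) is never positive, so (18) gives \(\Phi\le n\ln(2/\mu)\). There are therefore \(O(N^7\log U)\) accepted moves, and \(O(N^8\log U)\) plain sweeps.

At the end, let \(k\) attain the maximum in \(f_i(z-y)\). Every trial move is rejected, so

\[ s(h-\rho_{ij}^ky_j)\le G\le4h\theta^2 \]

for both signs of \(s\). Thus \(|1-\rho_{ij}^ky_j/h|\le8\theta\), and the numbers \(\hat\rho_j=h/y_j\) satisfy (6c).

Since \(y\ge0\) and \(y_i=0\), the left side of (6b) is at least \(f_i(z-y)\). By (5) and (18), this is at least \(f(z)-4h/\mu\ge f(z)-\eta\delta\). So (6b) holds as well. ∎

Theorem 2 can be stated without reference to a decision process.

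**Corollary.** *Let \(F:\mathbb R^N\to\mathbb R^N\) be order-preserving, commute with the addition of constants, and have convex components. Suppose that \(F(v^*)-v^*\) is constant for some \(v^*\), and put \(L=\log_2(N+\operatorname{sp}(v^*)/\varepsilon)\). Then a vector \(v\) with \(\operatorname{sp}(F(v)-v)\le\varepsilon\) can be found deterministically from \(O(N^{15}L^2)\) evaluations of \(F\), keeping \(O(NL)\) binary digits between evaluations.*

*Proof.* Each \(F_i\) is the maximum of its supporting affine functions. The first two hypotheses make their coefficient vectors probability vectors. Take these functions as the alternatives in state \(i\), with unit holding times. Then \(R(v)=F(v)-v\), and (A)–(C) hold with \(\tau=1\). ∎

Examples include entropy-regularized programs and the risk-sensitive operators \(F_i(v)=\max_k\ln\sum_jM_{ij}^ke^{v_j}\), with finitely many nonnegative nonzero rows \(M_i^k\), whenever such a \(v^*\) exists. Convexity enters through (12), so the argument does not cover the equations of two-person games. The least exponents of \(N\) attainable with linear storage are not determined here.
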